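# A Box-Packing Proof of the Stability-Based Generalization Bound for Modern Meta Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Support/query training treats each of $n$ episodes as one observation, so algorithmic stability can control the transfer error of a meta learner. The main generalization theorem of Guan, Liu and Lu (NeurIPS 2022, Theorem 5) bounds the generalization gap by $O(\gamma\ln(n/\delta)+M\sqrt{\ln(1/\delta)/n})$, where $\gamma$ is the stability parameter and $M$ bounds the loss. We give a short, self-contained proof, with $\ln(e/\delta)$ in place of $\ln(n/\delta)$. The proof places a box at each corner of a cube, shows that stability makes the boxes almost disjoint, and applies Markov's inequality. The overlap estimate comes from recent work of Nguyen-Cung and Nguyen. Applying it directly to the losses makes the rest of their argument unnecessary, including all centering steps, moment bounds and auxiliary concentration inequalities. The lower bound in Theorem 5 is false as printed, and we prove its worst-case form. A fast-rate bound without any curvature condition follows from the same packing lemma.

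## 1 Introduction

Meta learning uses past tasks to produce a procedure that adapts quickly to a new one. Modern algorithms are trained on episodes, each consisting of a support set for adaptation and a query set for evaluation. The basic statistical question is how far the error on a new episode can exceed the average error on the training episodes.

Guan, Liu and Lu [7, Theorem 5] answer this question for stable algorithms by invoking a theorem of Bousquet, Klochkov and Zhivotovskiy [3]. That theorem carries all of the probabilistic difficulty. It also gives only the stability term $\gamma\ln n\ln(1/\delta)$, whereas [7] states $\gamma\ln(n/\delta)$. The stated rate follows from the 2026 work of Nguyen-Cung and Nguyen [11, 12], who removed the factor $\ln n$. Both of their proofs pass through a general moment inequality for doubly centered functions.

This paper shows that no such inequality is needed. Pair every training episode with an unused one. Each of the $2^n$ ways to select a training sample from the pairs defines a box, whose $i$-th side is long when the selected episode has smaller loss than its partner. Overfitting produces large boxes, and stability prevents the boxes from overlapping much. Since all of them lie in one cube, few can be large.

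The contributions are as follows. **(1)** We prove the upper bound of [7, Theorem 5] for every $\delta\in(0,1)$, with explicit constants, from one elementary lemma. **(2)** We prove the matching worst-case lower bound within the loss classes of that theorem. **(3)** We deduce a fast rate of the type in [7, Theorem 6], without its Polyak–Łojasiewicz condition or its factor $\ln n$. Wherever our formulation differs from a literal reading of Theorem 5, we give a counterexample to that reading.

## 2 Related Work

**Algorithmic Stability Theory.** The relevant results fall into two groups. **(1)** The first concerns upper bounds. Bousquet and Elisseeff [2] obtained the stability term $\gamma\sqrt{n\ln(1/\delta)}$. Feldman and Vondrák [6] reduced the dependence on $n$ to logarithmic factors, and [3] reached $\gamma\ln n\ln(1/\delta)$. Nguyen-Cung and Nguyen obtained $\gamma\ln(1/\delta)$, first by counting fixed points of a random map on the discrete cube [11], and then in Hilbert spaces by interpolation [12]. Their first paper is the closest to this one; Remark 1 states what we take from it. **(2)** The second group concerns lower bounds. After the moment lower bound in [3], Dewasurendra [5] and Nguyen-Cung and Nguyen [12] constructed stable algorithms with bounded losses that attain the optimal tail.

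**Generalization Bounds for Meta Learning.** The task environment model is due to Baxter [1]. Maurer [10] studied it through stability, and Chen et al. [4] treated support/query training. Guan, Liu and Lu [7] identify episodes with ordinary observations in order to import single-task results, including the fast rate of Klochkov and Zhivotovskiy [8]. We use the same identification and prove the required concentration directly.

## 3 Problem Formulation

**Meta Learning.** A task environment $\tau$ induces a distribution $\mathbf D_\tau$ on episodes $S\in\mathcal Z^m$: draw a task from $\tau$, then draw its support and query data. The meta-sample $\mathbf S=(S_1,\dots,S_n)$ consists of independent draws from $\mathbf D_\tau$. A meta algorithm $\mathbf A$ trained on $\mathbf S$ assigns a parameter $\mathbf A(\mathbf S)(S)\in\mathcal W\subseteq\mathbb R^d$ to an episode $S$, and incurs the loss
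$$\ell(\mathbf S,S)=\hat R\big(\mathbf A(\mathbf S)(S),S\big).$$
All maps are assumed measurable. The transfer error, the empirical multi-task error and the generalization gap are
$$er(\mathbf S)=\mathbb E_{S\sim\mathbf D_\tau}\ell(\mathbf S,S),\qquad \hat{er}(\mathbf S)=\frac1n\sum_{i=1}^n\ell(\mathbf S,S_i),\qquad \Delta=er(\mathbf S)-\hat{er}(\mathbf S).$$

**Loss Functions.** We assume $0\le\hat R(w,S)\le M$ for $w\in\mathcal W$, where $M>0$, together with one of the two conditions considered in [7].

**(C1)** Each $\hat R(\cdot,S)$ is a nonnegative convex function on $\mathbb R^d$ whose subgradients satisfy $\|\partial\hat R(u,S)-\partial\hat R(v,S)\|\le G\|u-v\|^\alpha$, where $G>0$ and $\alpha\in[0,1]$. In this case
$$\sigma_\alpha=\big((1+1/\alpha)M\big)^{\frac{\alpha}{1+\alpha}}G^{\frac1{1+\alpha}}\quad(\alpha>0),\qquad \sigma_0=\sup_S\|\partial\hat R(0,S)\|+G.$$

**(C2)** Each $\hat R(\cdot,S)$ is $\sigma$-Lipschitz and $G$-smooth on $\mathcal W$. In this case $\sigma_\alpha=\sigma$.

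**Stability of Meta Learning Algorithms.** Write $\mathbf S\simeq\mathbf S'$ if the two meta-samples differ in one episode. A deterministic algorithm is *uniform argument $\beta$-stable* if
$$\sup_{\mathbf S\simeq\mathbf S',\,S}\|\mathbf A(\mathbf S)(S)-\mathbf A(\mathbf S')(S)\|\le\beta. \tag{1}$$
A randomized algorithm is *$(\beta,\delta_0)$-stable* if (1) holds with probability at least $1-\delta_0$ over its random seed, which is independent of $\mathbf S$. A deterministic function $\ell$ is *$\gamma$-stable* if $|\ell(\mathbf S,S)-\ell(\mathbf S',S)|\le\gamma$ for all $\mathbf S\simeq\mathbf S'$ and all $S$. Replacing $k$ training episodes then changes $\ell$ by at most $k\gamma$.

## 4 High Probability Transfer Error Bounds via Box Packing

### 4.1 Transfer Error Bound for Independent Episodes

**Theorem 1.** *Let the loss satisfy (C1) or (C2), and let $\mathbf A$ be $(\beta,\delta_0)$-stable. For every environment $\tau$ and every $\delta\in(0,1)$, with probability at least $1-\delta-\delta_0$ over $\mathbf S$ and the seed,*
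$$er(\mathbf S)-\hat{er}(\mathbf S)\le 33\,\sigma_\alpha\beta\ln\frac e\delta+2M\sqrt{\frac{\ln(1/\delta)}n}.$$
*The same statement holds for $\hat{er}(\mathbf S)-er(\mathbf S)$.*

For $n\ge2$ we have $33\ln(e/\delta)\le48\ln(n/\delta)$, so Theorem 1 contains the upper bound of [7, Theorem 5]. The complete proof is in Appendices B.1 and B.2.

**Remark 1 (What is borrowed and what is removed).** Our boxes correspond to the fixed-point events in the proof of [11, Lemma 3]. The estimate of their pairwise overlaps, and the binomial sum that follows, come from there. Selecting one observation from each pair is classical symmetrization, used in this form in [11, 13]. The product that we bound is the capital of a constant bet in the sense of [14].

The new step is to build the side lengths from the *uncentered loss differences*. A side may then depend on its own coordinate, which [11, Lemma 3] excludes, but the packing argument tolerates this. The choice has three consequences.

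1. Nothing has to be centered. The reduction of [3, Lemma 7] and the second centering in [11] both disappear.
2. The quadratic term in the exponent is bounded pointwise by the range of the loss. In [11] it requires the Cauchy–Schwarz, Poincaré and McDiarmid inequalities and a tail integration.
3. The expected volume of a box equals the expectation of the product to which Markov's inequality is applied. No centering defect arises on leaving the cube, and no conversion between moments and tails is needed.

The moment inequalities of [11, 12] cover more general sums than generalization gaps, and we do not reprove them.

**Remark 2 (Reading the hypotheses).** The statement in [7] leaves two points implicit. First, the event of probability $1-\delta_0$ must cover all neighboring pairs at once, as the union bound in [7, Appendix D] requires. Second, the formula for $\sigma_\alpha$ in (C1) needs nonnegativity and Hölder smoothness outside $\mathcal W$ as well. Appendix D shows that the theorem fails if either convention is dropped.

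The additional hypothesis $\sup_{\mathbf S\simeq\mathbf S',S}\mathbb E_{\mathbf A}\|\mathbf A(\mathbf S)(S)-\mathbf A(\mathbf S')(S)\|\le\beta$ of [7] is not needed. Under that stability hypothesis alone, our proof applies to the $\sigma_\alpha\beta$-stable function $\mathbb E_{\mathbf A}\ell$ and bounds $\mathbb E_{\mathbf A}\Delta$ with probability at least $1-\delta$.

### 4.2 Matching Lower Bound on the Transfer Error

Theorem 5 of [7] also displays a lower bound of order $\sigma_\alpha\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/n}$. It cannot hold for every algorithm, because a constant loss has $\Delta=0$. Its purpose is to assert that the upper bound is nearly optimal. The valid form of that assertion is that some algorithm reaches this size, capped at the trivial bound $M$, with probability at least $\delta$.

**Theorem 2.** *Fix $n\ge1$, $M>0$, $\sigma_\alpha>0$, $\beta\ge0$ and $\delta\in(0,1/16]$. Choose either (C1), with any $\alpha\in[0,1]$, or (C2). There exist a loss of that class with these values of $M$ and $\sigma_\alpha$, an environment, and a deterministic uniform argument $\beta$-stable algorithm such that, with probability at least $\delta$,*
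$$er(\mathbf S)-\hat{er}(\mathbf S)\ge\frac1{400}\min\Big\{M,\ \sigma_\alpha\beta\ln\frac1\delta+M\sqrt{\frac{\ln(1/\delta)}n}\Big\}.$$

**Remark 3.** The construction for the stability term uses Dewasurendra's idea [5] of taking a maximum of ramps over many random features. The examples in [5, 12] serve many confidence levels simultaneously. Fixing $\delta$ lets us work at a single scale.

### 4.3 Fast Transfer Error Bound without Curvature

**Theorem 3.** *Under the assumptions of Theorem 1, for every $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta-\delta_0$,*
$$er(\mathbf S)\le(1+\eta)\,\hat{er}(\mathbf S)+66\,\sigma_\alpha\beta\ln\frac e\delta+\Big(4+\frac8\eta\Big)\frac Mn\ln\frac1\delta.$$

For $n\ge2$ and $\delta\le1/2$, this implies [7, Theorem 6] without the Polyak–Łojasiewicz condition. A bound of this order also follows from the variance-dependent inequality in [12].

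## 5 Conclusion and Future Work

The optimal stability bound for the transfer error follows from comparing the volumes of $2^n$ boxes with the volume of a cube containing them. The same comparison yields a fast rate when the empirical error is small. The comparison is deterministic, and independence enters only when the volumes are averaged. It would be interesting to adapt this last step to the graph-dependent episodes of [7, Theorem 7].

# APPENDIX

## A Different Proofs of the Transfer Error Bound

Table A.1: Routes from a $\gamma$-stable bounded loss to a tail bound, for $\delta\le1/e$. In each case the sampling term is of order $M\sqrt{\ln(1/\delta)/n}$.

| Proof | Stability term | Ingredients |
|---|---|---|
| [3], as cited in [7] | $\gamma\ln n\ln\frac1\delta$ | Reduction to centered sums; dyadic telescoping; McDiarmid and Marcinkiewicz–Zygmund inequalities; moments to tails |
| [11] | $\gamma\ln\frac1\delta$ | Reduction of [3]; second centering; factorial moment of a fixed-point count; Poincaré and McDiarmid inequalities; two-copy transfer with a centering defect; moments to tails |
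| [12] | $\gamma\ln\frac1\delta$ | Reduction of [3]; second centering; Hoeffding decomposition; weak type $(1,1)$ estimate; Marcinkiewicz interpolation; duality; moments to tails |
| Appendix B | $\gamma\ln\frac1\delta$ | Overlap estimate for boxes built from paired episodes; Markov's inequality |

## B Proof of the Upper Transfer Error Bounds

### B.1 The Packing Lemma

**Lemma B.1.** *Let $\ell$ be $\gamma$-stable with values in $[0,M]$. If $0<\lambda\le1/(2M)$ and $\theta:=33n\lambda\gamma\le1$, then*
$$\mathbb E\prod_{i=1}^n\Big(1+\lambda\big[er(\mathbf S)-\ell(\mathbf S,S_i)\big]\Big)\le1+\theta. \tag{2}$$

**Proof.** Fix $2n$ episodes $S_i^{+1},S_i^{-1}$, $i\in[n]$. A corner $x\in\{-1,1\}^n$ of the cube $[-1,1]^n$ selects the meta-sample $\mathbf S^x=(S_1^{x_1},\dots,S_n^{x_n})$. Put
$$a_i(x)=\lambda\big[\ell(\mathbf S^x,S_i^{-x_i})-\ell(\mathbf S^x,S_i^{x_i})\big]\in\big[-\tfrac12,\tfrac12\big],$$
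and place at that corner the box with side lengths $1+a_i(x)$:
$$B_x=\big\{t\in[-1,1]^n:\ |t_i-x_i|\le1+a_i(x)\text{ for all }i\big\}.$$

Suppose $x$ and $y$ differ in $k\ge1$ coordinates, and let $i$ be one of them. The $i$-th sides of $B_x$ and $B_y$ start at opposite ends of $[-1,1]$. The length of their overlap is therefore the positive part of
$$a_i(x)+a_i(y)=\lambda\big[\ell(\mathbf S^x,S_i^{y_i})-\ell(\mathbf S^y,S_i^{y_i})\big]+\lambda\big[\ell(\mathbf S^y,S_i^{x_i})-\ell(\mathbf S^x,S_i^{x_i})\big]\le2\lambda\gamma k.$$
Every side of $B_x$ has length at least $1/2$, so
$$\operatorname{vol}(B_x\cap B_y)\le(4\lambda\gamma k)^k\operatorname{vol}(B_x).$$
Since $\binom nk\le(en/k)^k$ and $4e<11$, the fraction of $B_x$ covered by other boxes is at most
$$\sum_{k=1}^n\binom nk(4\lambda\gamma k)^k\le\sum_{k\ge1}\Big(\frac\theta3\Big)^k=\frac\theta{3-\theta}\le\frac\theta{1+\theta}.$$
Thus at least a fraction $1/(1+\theta)$ of each box lies in no other box. These parts are disjoint subsets of a cube of volume $2^n$. Hence
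$$2^{-n}\sum_x\operatorname{vol}(B_x)\le1+\theta. \tag{3}$$

Now draw the $2n$ episodes independently from $\mathbf D_\tau$. For each fixed $x$, the meta-sample $\mathbf S^x$ has the law of $\mathbf S$. Given $\mathbf S^x$, the side $1+a_i(x)$ depends only on the unused episode $S_i^{-x_i}$. The sides are therefore conditionally independent, with means $1+\lambda[er(\mathbf S^x)-\ell(\mathbf S^x,S_i^{x_i})]$. So $\mathbb E\operatorname{vol}(B_x)$ equals the left side of (2) for every $x$, and taking expectations in (3) proves the lemma. □

### B.2 Proof of the Bound with Optimal Rate

The loss conditions enter only through the following standard fact (cf. [9, Lemma A.1]).

**Lemma B.2.** *Under (C1) or (C2), each $f=\hat R(\cdot,S)$ is $\sigma_\alpha$-Lipschitz on $\mathcal W$.*

**Proof.** Under (C2) this is assumed. Under (C1), by convexity it suffices to show $\|g\|\le\sigma_\alpha$ for a subgradient $g\ne0$ at $w\in\mathcal W$. For $\alpha=0$ we have $\|g\|\le\|\partial f(0)\|+G\le\sigma_0$. For $\alpha>0$, integrating the Hölder condition along a ray gives, for $t\ge0$,
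$$0\le f\Big(w-t\frac g{\|g\|}\Big)\le M-t\|g\|+\frac{Gt^{1+\alpha}}{1+\alpha}.$$
Taking $t=(\|g\|/G)^{1/\alpha}$ yields $\|g\|^{1+1/\alpha}\le(1+1/\alpha)MG^{1/\alpha}$, which is the claim. □

**Proof of Theorem 1.** Condition on a seed for which (1) holds; the other seeds have total probability at most $\delta_0$. By Lemma B.2, $\ell$ is $\gamma$-stable with $\gamma=\sigma_\alpha\beta$. Put
$$L=\ln\frac1\delta,\qquad V=\frac1n\sum_{i=1}^n\big[er(\mathbf S)-\ell(\mathbf S,S_i)\big]^2\le M^2.$$

Let $\lambda$ satisfy the hypotheses of Lemma B.1. By Markov's inequality and $1+\theta\le e^\theta$, the product in (2) is at most $e^{\theta+L}$ with probability at least $1-\delta$. On the other hand, $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, so the product is at least $\exp(n\lambda\Delta-n\lambda^2V)$. Therefore, with probability at least $1-\delta$,
$$\Delta\le33\gamma+\lambda V+\frac L{n\lambda}. \tag{4}$$

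If $L>n/4$, the theorem follows from $\Delta\le M$. Otherwise the choice $1/\lambda=33n\gamma+M\sqrt{n/L}$ satisfies the hypotheses of Lemma B.1, and (4) gives
$$\Delta\le33\gamma(1+L)+2M\sqrt{L/n}.$$
To bound $-\Delta$, apply the same argument to the $\gamma$-stable function $M-\ell$. □

### B.3 Proof of the Bound with Fast Rate

**Proof of Theorem 3.** Condition on the seed as above, and use (4) with $1/\lambda=33n\gamma+(2+4/\eta)M$. We may assume $\Delta\ge0$, since otherwise the claimed inequality is immediate. For $a,b\in[0,M]$ we have $(a-b)^2\le M(a+b)$, and so $V\le M(\Delta+2\hat{er}(\mathbf S))$. Since $\lambda M\le\min\{1/2,\eta/4\}$, inequality (4) gives
$$\Delta\le\frac\Delta2+\frac\eta2\,\hat{er}(\mathbf S)+33\gamma(1+L)+\Big(2+\frac4\eta\Big)\frac{ML}n.$$
Rearranging completes the proof. □

## C Proof of the Lower Transfer Error Bound

**Proof of Theorem 2.** Take $\mathcal W=[0,1]$ and $\hat R(w,S)=f(w)=M|w|^{1+\alpha}$. This loss satisfies (C1) with $G=4M$ and $\sigma_\alpha\le8M$. For $\alpha=1$ it also satisfies (C2) with $\sigma=2M$. On $[1/2,1]$ its derivative is at least $(1+\alpha)2^{-\alpha}M\ge M$. Stretching the parameter axis by a factor $\rho$ turns $(\sigma_\alpha,\beta)$ into $(\sigma_\alpha/\rho,\rho\beta)$ and preserves $\Delta$. It thus suffices to treat this loss and all $\beta\ge0$.

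Put $L=\ln(1/\delta)$ and $r=\lfloor L/\ln16\rfloor\ge1$. Then $r\ge L/6$ and $16^{-r}\ge\delta$. The environment consists of one task whose inputs are uniform on $\{0,1\}^J$, with $J$ chosen below. Let $z(S)$ be the first support input of $S$. The counts $N_j=\sum_iz_j(S_i)$, $j\in[J]$, are independent $\mathrm{Bin}(n,1/2)$ variables.

**(I) The sampling term.** Take $J=1$ and $\mathbf A(\mathbf S)(S)=z_1(S)$. This algorithm ignores $\mathbf S$, so it satisfies (1). Its gap is $\Delta=\frac M{2n}\sum_i\varepsilon_i$, where the $\varepsilon_i=1-2z_1(S_i)$ are independent uniform signs.

Split $[n]$ into $s=\min\{r,n\}$ blocks, each of size at least $n/(2s)$. The sum $X$ of the signs in a block of size $b$ is symmetric, with $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. The Paley–Zygmund inequality states that $\mathbb P(Y\ge\mathbb EY/4)\ge\frac9{16}(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ with $0<\mathbb EY^2<\infty$. Applied to $Y=X^2$, it gives $\mathbb P(X\ge\sqrt b/2)\ge3/32>1/16$. With probability at least $16^{-s}\ge\delta$ this event occurs in every block, and then
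$$\Delta\ge\frac M{2n}\cdot\frac s2\sqrt{\frac n{2s}}\ge\frac M6\sqrt{\frac sn}\ge\frac1{15}\min\Big\{M,\ M\sqrt{\frac Ln}\Big\}.$$

**(II) The stability term.** Let $F$ be the distribution function of $\mathrm{Bin}(n,1/2)$, and set
$$k=\lfloor n/4\rfloor,\qquad p=F(k+r),\qquad J=\lceil1/(2p)\rceil,\qquad h=\min\{\beta r,1/2\}.$$
Define
$$\mathbf A(\mathbf S)(S)=\frac12+\max_{j\in[J]}\Big(z_j(S)\min\big\{h,\ \beta(k+r-N_j)_+\big\}\Big).$$
Replacing one episode changes each $N_j$ by at most one, so (1) holds.

For integers $t\ge k$ we have $\binom n{t+1}\le3\binom nt$, and hence $F(t+1)\le4F(t)$. It follows that $F(k)\ge4^{-r}p$. Let $E$ be the event that one count is at most $k$ and all others exceed $k+r$. Since $Jp\ge1/2$ and $(1-p)^{J-1}\ge1-(J-1)p\ge1/2$,
$$\mathbb P(E)=JF(k)(1-p)^{J-1}\ge4^{-r-1}\ge16^{-r}\ge\delta.$$
On $E$, let $j$ index the small count. The output is then $\frac12+hz_j(S)$ for every $S$, so
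$$\Delta=\Big[f\big(\tfrac12+h\big)-f\big(\tfrac12\big)\Big]\Big(\frac12-\frac{N_j}n\Big)\ge\frac{Mh}4\ge\frac1{192}\min\{M,\ \sigma_\alpha\beta L\}.$$

Use construction (I) if $M\sqrt{L/n}\ge\sigma_\alpha\beta L$, and construction (II) otherwise. The larger term is at least half of the sum, which proves the theorem. □

## D Counterexamples to the Literal Statement

Let $\mathcal W=[0,1]$ and $\hat R(w,S)=w$, so that (C2) holds with $M=\sigma=1$. Let the first support input $z(S)$ be uniform on $[0,1]$. For $I\subseteq[n]$, let $\mathbf A_I$ output $0$ if $z(S)\in\{z(S_i):i\in I\}$, and $1$ otherwise. Its gap is $\Delta=|I|/n$ almost surely.

**Example D.1 (The lower bound is a worst-case statement).** The algorithm $\mathbf A_\emptyset$ has $\beta=\delta_0=0$ and $\Delta=0$, whereas the lower bound printed in [7, Theorem 5] is positive.

**Example D.2 (The stability event must cover all pairs).** Let $n$ be even. Let $I$ be the first half of $[n]$ with probability $1/n$, the second half with probability $1/n$, and empty otherwise. Replacing episode $j$ changes the output of $\mathbf A_I$ by at most $\mathbf 1\{j\in I\}$. For each fixed neighboring pair, both stability hypotheses of [7] therefore hold with $\beta=\delta_0=1/n$. Take $\delta=1/(2n)$. The claimed upper bound tends to zero as $n\to\infty$, yet $\Delta=1/2$ with probability $2/n>\delta+\delta_0$.

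**Example D.3 (Condition (C1) cannot be confined to $\mathcal W$).** On $[0,1]$, the loss $w$ is nonnegative, convex and $(\alpha,G)$-Hölder smooth for every $G>0$. For $\alpha>0$, the formula for $\sigma_\alpha$ tends to zero with $G$. The upper bound would then force $\Delta=O(1/\sqrt n)$ at fixed confidence for $\mathbf A_{[n]}$, which has $\beta=1$ and $\Delta=1$.

**Example D.4 (The form $\ln(n/\delta)$ needs $n\ge2$).** For $n=1$, the algorithm $\mathbf A_{\{1\}}$ has $\Delta=1$, while the printed upper bound tends to zero as $\delta\to1$. Theorem 1 covers $n=1$ because it uses $\ln(e/\delta)$.
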